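# Optimal Rates for Estimating Terminal and Barrier Probability Sensitivities When Volatility Lies in a Band

Claude

*Autonomous unpublished manuscript*

We determine how accurately a probability sensitivity can be estimated from a black-box Euler scheme with $k$ time steps, given the budget of $n$ sample paths. The drift is bounded. The volatility may depend on the past and on other factors, but it stays in a known band whose endpoints have ratio $\kappa>1$. The output satisfies uniform versions of the smoothness and moment conditions of Hong and Liu (2010). For a terminal probability, the minimax root mean square error is of order $\min\{n^{-2/(5-\alpha)},k^{(1-\alpha)/4}n^{-1/2}\}$, where $\alpha=\alpha(\kappa)\in(0,1)$ is Barenblatt's anomalous exponent. For a barrier probability, the rate $n^{-1/2}$ is attainable uniformly in $k$ if and only if $\kappa<2.124\ldots$, and we find the exact order at and above this threshold. An importance-sampling estimator attains all of these rates. The matching worst-case lower bounds hold for every adaptive algorithm, including those that choose the simulation inputs and branch from stored paths.

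*Subject classifications*: stochastic simulation; gradient estimation; importance sampling; minimax lower bounds.

## 1. Introduction

Default probabilities and the prices of digital and barrier options are often computed by simulating an asset on a time grid. Hedging them requires their derivatives with respect to model parameters. The grid is usually made fine to control the discretization error, so a derivative estimator should be judged by its dependence on both the number of paths $n$ and the number of time steps $k$.

Hong and Liu (2010) estimate a probability sensitivity by averaging pathwise derivatives over the runs whose output falls in a small window. The error is of order $n^{-2/5}$. They accelerate this to $n^{-1/2}$ by importance sampling (IS), which forces every run into the window. Their financial example leaves two difficulties. For the terminal value of the asset, the gain disappears as $k$ grows. For the running minimum, they find IS difficult to use at all.

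Other methods address these difficulties when more structure is available. Malliavin weights give the rate $n^{-1/2}$ for diffusions with smooth coefficients (Fournié et al. 1999, Gobet and Kohatsu-Higa 2003). The generalized likelihood ratio method (Peng et al. 2018) needs derivatives of the output with respect to the inputs. The proven improvements in the rates of kernel estimators from stratification and quasi-Monte Carlo in Ben Abdellah et al. (2021) are confined to a few inputs. Closest to our upper bounds, Giles and Haji-Ali (2024) price digital options by branching paths near maturity. They assume that conditional window probabilities have the Gaussian order, which volatility bounds alone do not guarantee. None of these results limits what an arbitrary algorithm can do.

In this paper, we find the best possible error, up to constants, for all large $n$ and $k$. We consider black-box schemes with bounded drift and volatility in $[\sigma_-,\sigma_+]$, under uniform versions of the output conditions of Hong and Liu. The minimax root mean square error has order

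$$
\begin{cases}
\min\{n^{-2/(5-\gamma)},\ k^{(1-\gamma)/4}n^{-1/2}\}, & \gamma<1,\\
\sqrt{\log(\min\{n,k\})/n}, & \gamma=1,\\
n^{-1/2}, & \gamma>1.
\end{cases}\tag{1}
$$

Here $\gamma=\alpha\in(0,1)$ for the terminal value and $\gamma=\beta\in(0,2)$ for the running minimum. Both exponents depend only on $\kappa=\sigma_+/\sigma_->1$. The estimators of Hong and Liu for the terminal value correspond to $\gamma=0$. They can therefore always be improved by a power, although $n^{-1/2}$ cannot be reached uniformly in $k$. The running minimum does admit that rate, exactly when $\kappa<\kappa_*=2.124\ldots$.

The exponent $\alpha$ goes back to Barenblatt and Sivashinskii (1969); see also Kamin et al. (1991) and Armstrong and Trokhimtchouk (2010). Gurel-Gurevich et al. (2014) show that a martingale with controlled variance can hit a small window unusually often. Armstrong and Zeitouni (2016) find the exact order of this probability for bounded increments. Our terminal window estimate adapts their theorem to Gaussian increments with drift, and we borrow their method of correcting a self-similar solution by a test function. For the running extremum, Hu et al. (2016) show that no level carries mass under volatility uncertainty. To our knowledge, the sharp window estimate for the minimum, the threshold $\kappa_*$, and the rates (1) are new.

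We describe the model and the exponents in §2 and study window probabilities in §3. We construct the estimators in §4 and prove the lower bound in §5. We return to the two financial examples in §6 and conclude in §7.

## 2. Background

### 2.1. Models and Algorithms

Fix $0<\sigma_-<\sigma_+$, $\bar\mu>0$, $H>0$, $\delta_0\in(0,1/4]$, and real numbers $y$ and $s_0$. Let $\Delta=1/k$ and

$$
S_{i+1}=S_i+\mu_i\Delta+\sigma_i\sqrt\Delta\,Z_{i+1},\qquad i=0,\ldots,k-1.
$$

The input of step $i$ is $(Z_i,U_i)$, where $Z_i$ is standard normal and $U_i$, which drives any other risk factors, is uniform on $(0,1)$. All of these variables are independent. The coefficients $\mu_i$ and $\sigma_i$ are Borel functions of the first $i$ inputs and of a parameter $\theta$ near $0$. The initial value may also depend on $\theta$, and it equals $s_0$ at $\theta=0$.

In the *terminal case*, $L(\theta)=S_k$. In the *barrier case*, $L(\theta)=\min_{1\le i\le k}S_i$, and we assume $s_0\ge y+2\delta_0$. We want to estimate $p_y'(0)$, where $p_y(\theta)=\Pr\{L(\theta)\le y\}$. Write $L=L(0)$, $D=L'(0)$, and $h(t)=\mathrm E[D\,1_{\{L\le t\}}]$.

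**Assumption 1.** *For all $i$, $|\mu_i|\le\bar\mu$ and $\sigma_-\le\sigma_i\le\sigma_+$.*

**Assumption 2.** *For each $\theta$ near $0$, $L'(\theta)$ exists w.p.1, the difference quotients of $L$ at $\theta$ are locally bounded by an integrable random variable, and $\Pr\{L(\theta)\le t\}$ is continuously differentiable in $(t,\theta)$ near $(y,\theta)$.*

Under Assumption 2, $p_y'(0)=-h'(y)$ (Hong 2009; Hong and Liu 2010, Theorem 1). The next assumption is a uniform version of the conditions that give the rate $n^{-2/5}$.

**Assumption 3.** *$|h'''(t)|\le H$ for $|t-y|<\delta_0$, and $\mathrm E[D^2 1_{\{|L-y|\le\delta\}}]\le2H\delta$ for $0<\delta<\delta_0$.*

An *algorithm* knows $k$, the case, and the fixed constants, but not the coefficient functions. It may start a run at any permitted $\theta$ and observe $S_0,\mu_0,\sigma_0$. One *call* extends any previously generated partial run by one step, with an input chosen by the algorithm. The call returns the new asset value and coefficients or, at step $k$, the output and its pathwise derivative. Choices may be adaptive and randomized, and computation between calls is free. Thus IS, splitting, quasi-Monte Carlo, and finite differences are all allowed.

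Let $e(n,k)$ be the infimum, over algorithms with at most $nk$ calls, of the largest root mean square error over all models satisfying Assumptions 1–3.

Throughout, $c$ and $C$ are positive constants that depend only on the fixed constants, and $\asymp$ denotes equality up to such factors.

### 2.2. The Exponents

Let $I=\mathbb R$ and $\bar\gamma=1$ in the terminal case. Let $I=[0,\infty)$ and $\bar\gamma=2$ in the barrier case. For $0\le\gamma\le\bar\gamma$, consider the equation

$$
F''+xF'+\gamma F=0.\tag{2}
$$

We use its even solution in the terminal case and its odd solution in the barrier case. These are, respectively,

$$
f(x)=e^{-x^2/2}\,{}_1F_1\!\left(\tfrac{1-\gamma}2;\tfrac12;\tfrac{x^2}2\right),
\qquad
f(x)=xe^{-x^2/2}\,{}_1F_1\!\left(1-\tfrac\gamma2;\tfrac32;\tfrac{x^2}2\right).
$$

Integration by parts shows that a rapidly decaying solution is

$$
B(x)=\frac1{\Gamma(2-\gamma)}\int_0^\infty t^{1-\gamma}(x+t)e^{-(x+t)^2/2}\,dt,
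$$

with the limit $B(x)=xe^{-x^2/2}$ at $\gamma=2$. Both $f$ and $B$ are positive on $(0,\infty)$, and they coincide when $\gamma=\bar\gamma$.

For $\gamma>0$, each $F\in\{f,B\}$ has exactly one positive inflection point. Indeed, $F''<0$ just to the right of $0$, and $F'''=\gamma(1+\gamma)F/x>0$ at any positive zero of $F''$. If there were no such zero, concavity and positivity would give $F'\ge0$. Then $F''\le-\gamma F(1)$ on $[1,\infty)$, which contradicts positivity.

Let $a(\gamma)$ and $b(\gamma)$ be the inflection points of $f$ and $B$. They are simple zeros of the second derivatives, so $K(\gamma)=a(\gamma)/b(\gamma)$ is continuous.

**Lemma 1.** *We have $K>1$ on $(0,\bar\gamma)$, and $K(\gamma)=\kappa$ has a root in this interval. For any such root, there are a function $g\in C^2(\mathbb R)$ and a Borel function $\sigma_*:\mathbb R\to\{\sigma_-,\sigma_+\}$ such that*

$$
\sigma^2g''(z)+zg'(z)+\gamma g(z)\le0\qquad(z\in I,\ \sigma_-\le\sigma\le\sigma_+),\tag{3}
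$$

*with equality at $\sigma=\sigma_*(z)$. The function $g$ is positive and eventually decreasing on $(0,\infty)$. It is even with $g(0)>0$ in the terminal case, and odd with $g'(0)>0$ in the barrier case. Moreover, $g''$ is Lipschitz, and $g$ and its first three derivatives decay faster than any power.*

*Proof.* For $0<\gamma<\bar\gamma$, the Wronskian $f'B-fB'$ is a positive multiple of $e^{-x^2/2}$. To see the sign, note that its value at $0$ is $B(0)$ in the barrier case and $-B'(0)$ in the terminal case, and that

$$
B'(0)=\frac{\gamma-1}{\Gamma(2-\gamma)}\int_0^\infty t^{1-\gamma}e^{-t^2/2}dt.
$$

Hence $f''/f<B''/B$ on $(0,\infty)$ by Equation (2), and so $a>b$.

As $\gamma\to0$, $B''(x)\to xe^{-x^2/2}$, so $b\to0$. The power series of $f$ shows that $f''<0$ on an interval $(0,x_0)$ independent of $\gamma>0$. Thus $K\to\infty$. Because $K(\bar\gamma)=1$, a root exists.

Given a root, put $z_0=\sigma_-a=\sigma_+b$ and

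$$
g(z)=f(z/\sigma_-)\quad(0\le z\le z_0),\qquad g(z)=\frac{f(a)}{B(b)}B(z/\sigma_+)\quad(z\ge z_0).
$$

Extend $g$ evenly or oddly. On both sides of $z_0$ we have $g''=0$ and $z_0g'/g=-\gamma$, so $g\in C^2$. On the positive half-line, $g$ is concave before $z_0$ and convex after it. Hence (3) holds with $\sigma_*(z)=\sigma_-$ for $|z|\le z_0$ and $\sigma_*(z)=\sigma_+$ otherwise. The remaining properties follow from the formulas for $f$ and $B$. ∎

We fix a root $\gamma$, and call it $\alpha$ in the terminal case and $\beta$ in the barrier case. Remark 1 will show that it is unique.

## 3. Worst-Case Window Probabilities

Call a process $X$ *admissible* if $X_0$ is deterministic and $X_{i+1}=X_i+\mu_i\Delta+\sigma_i\sqrt\Delta Z_{i+1}$ for all $i\ge0$, with adapted coefficients that satisfy Assumption 1. Let $\nu$ be the first $i$ with $X_i\notin I$, so that $\nu=\infty$ in the terminal case. We write $\zeta=\mu\Delta+\sigma\sqrt\Delta Z$ for a generic increment, and define

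$$
\psi(z)=(1+z^2/\sigma_-^2)^{-3},\qquad u(\tau,x)=\tau^{-\gamma/2}g(x/\sqrt\tau),\qquad v(\tau,x)=\tau^{-\gamma/2}\psi(x/\sqrt\tau).
$$

### 3.1. Preliminary Estimates

Log-concavity of the normal tail gives the following bound on overshoots. For $x\ge0$, conditionally on $x+\zeta<0$,

$$
-(x+\zeta)\ \text{ is stochastically smaller than }\ |\mu|\Delta+\sigma_+\sqrt\Delta\,|Z|.\tag{4}
$$

**Lemma 2.** *In the barrier case, let $X$ be admissible with $X_0=x\ge0$, and let $\tau=j\Delta\in[\Delta,1]$. Then:*

(a) *$\Pr\{\nu>j\}\le C(x+\sqrt\Delta)/\sqrt\tau$;*

(b) *for each $R$ there is $c_R>0$ such that $\Pr\{\nu\le j\}\ge c_R$ when $x\le R\sqrt\tau$;*

(c) *$\Pr\{\nu\le j\}\le C\psi(x/\sqrt\tau)$.*

*Proof.* Let $\lambda=\ell/\sqrt\tau$ with $\ell\ge4\bar\mu/\sigma_-^2$. Then $\exp(-\lambda X_i-\lambda^2\sigma_-^2i\Delta/4)$ is a submartingale. Stopping it at $\min\{\nu,j\}$ and using (4), we obtain

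$$
e^{-\lambda x}\le e^{-\ell^2\sigma_-^2/4}\Pr\{\nu>j\}+\big(1+C_\ell\sqrt{\Delta/\tau}\big)\Pr\{\nu\le j\}.
$$

Part (a) follows from $e^{-\lambda x}\ge1-\lambda x$. Part (b) follows on choosing $\ell$ with $\ell^2\sigma_-^2/4\ge\ell R+1$. For part (c), the exponential maximal inequality gives $\Pr\{\nu\le j\}\le\exp[-(x-\bar\mu\tau)_+^2/(2\sigma_+^2\tau)]$. ∎

**Lemma 3.** *Let $X$ be admissible with $X_0\in I$. If $0\le m\Delta\le2$ and $\rho\ge\sqrt\Delta$, then*

$$
\mathrm E[\psi(X_m/\rho);\,\nu>m]\le C\left(\frac{\rho^2}{\rho^2+m\Delta}\right)^{\gamma/2}.
$$

*Proof.* Let $\mathcal L_\sigma=\partial_\tau-\frac12\sigma^2\partial_x^2$. Consider $F(\tau,x)=\tau^{-p/2}\chi(x/\sqrt\tau)$, where $\chi\in\{g,\psi\}$ and $-1\le p\le3$. We have

$$
(1+|z|)^j|\chi^{(j)}(z)|\le C\psi(z)\quad(j\le3),\qquad \psi(z+z')\le C\psi(z)(1+z'^2)^3.
$$

Expand $F$ to second order in $x$ and to first order in $\tau$. For $\Delta\le\tau\le3$, these bounds give

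$$
\mathrm EF(\tau,x+\zeta)-F(\tau+\Delta,x)
=-\Delta\mathcal L_\sigma F(\tau,x)+O\!\left(\frac\Delta\tau\Big(\sqrt{\Delta/\tau}+|\mu|\sqrt\tau\Big)\tau^{-p/2}\psi(x/\sqrt\tau)\right).\tag{5}
$$

By (3), $\mathcal L_\sigma u\ge0$ for $x\in I$. We next correct $u$ so as to absorb the remainder in (5).

The ratio $(-\gamma\psi-z\psi'-\sigma^2\psi'')/\psi$ exceeds $3$ near $z=0$ and for large $|z|$, uniformly in $\sigma$. On the rest of $I$, it is bounded and $g$ is bounded away from zero. Hence $\mathcal L_\sigma v\ge(3v-Cu)/(2\tau)$ on $I$. Let $\eta(\tau)=\sqrt{\Delta/\tau}+\sqrt\tau$. Because $|\tau\eta'|\le\eta/2$,

$$
\mathcal L_\sigma(\eta v)\ge(\eta/\tau)(v-Cu)\qquad(x\in I).
$$

Put $w=u+A\eta v$, and apply (5) to $u$ and to the two terms of $\eta v$. For $x\in I$,

$$
\mathrm Ew(\tau,x+\zeta)-w(\tau+\Delta,x)\le\frac{\Delta\eta}\tau\,(Cv-Av+CAu+CA\eta v).
$$

If $A$ is a large constant, the right side is at most $CA(\Delta\eta/\tau)w(\tau,x)$. The shape of $g$ in Lemma 1 also gives $w(\tau,x)\le Cw(\tau+\Delta,x)$ on $I$.

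The same correction handles the boundary. In the barrier case $g(z)\ge-C|z|$, so (4) implies

$$
\mathrm E[w(\tau,x+\zeta)\mid x+\zeta<0]\ge(cA-C)\sqrt{\Delta/\tau}\;\tau^{-\gamma/2}\ge0
$$

for large $A$. Fix such an $A$. In both cases we have shown that

$$
\mathrm E[w(\tau,x+\zeta);\,x+\zeta\in I]\le\big(1+C\Delta\eta(\tau)/\tau\big)\,w(\tau+\Delta,x),\qquad x\in I.
$$

Suppose $\rho\le1$, and iterate this inequality along $\tau=\rho^2+j\Delta$, $0\le j<m$. The terms $\Delta\eta/\tau=(\Delta/\tau)^{3/2}+\Delta\tau^{-1/2}$ have a bounded sum. Therefore

$$
\mathrm E[w(\rho^2,X_m);\,\nu>m]\le C(\rho^2+m\Delta)^{-\gamma/2}.
$$

Apply this to $X+2\rho$, which stays in $I$ as long as $X$ does. Since $w(\rho^2,\cdot)$ is nonnegative on $I$ and at least $c\rho^{-\gamma}$ on $[\rho,3\rho]$,

$$
\Pr\{\nu>m,\ |X_m|\le\rho\}\le C\big(\rho^2/(\rho^2+m\Delta)\big)^{\gamma/2}.
$$

This bound is trivial for $\rho>1$. Summing it over the radii $2^l\rho$, $l\ge0$, with weights $C2^{-6l}$ proves the lemma. ∎

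The next lemma shows that a single process attains this order at all scales. Let $1/2\le m\Delta\le1$ and $\tau_i=(m-i)\Delta$. The *extremal process* starts at $X_0\in[2,3]$ and has zero drift. Its volatility is $\sigma_i=\sigma_*(X_i/\sqrt{\tau_{i+1}})$ for $i<\min\{\nu,m-1\}$, and $\sigma_i=\sigma_-$ otherwise.

**Lemma 4.** *There are an integer $J\ge1$ and a constant $R$ such that the extremal process satisfies*

$$
\Pr\{\nu>i,\ |X_i|\le R\sqrt{\tau_i}\}\ge c\,\tau_i^{\gamma/2},\qquad 0\le i\le m-J.
$$

*Proof.* By Lemma 3, $\mathrm E[v(\tau_i,X_i);\nu>i]\le C$ for $i<m$. For $i<\min\{\nu,m-1\}$, the chosen volatility makes $\mathcal L_{\sigma_i}u(\tau_{i+1},X_i)=0$. Also, $u\le0$ outside $I$. Equation (5) with $\mu=0$ therefore gives

$$
\mathrm E[u(\tau_{i+1},X_{i+1});\nu>i+1]\ge\mathrm E[u(\tau_i,X_i);\nu>i]-C(m-i-1)^{-3/2},\qquad i<m-1.
$$

We have $u(\tau_0,X_0)\ge c_0$ for a constant $c_0>0$. If $J$ is large, it follows that $\mathrm E[u(\tau_i,X_i);\nu>i]\ge c_0/2$ for $i\le m-J$.

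Since $g/\psi\to0$ at infinity, the event $|X_i|>R\sqrt{\tau_i}$ contributes at most $c_0/4$ when $R$ is large. The bound $u(\tau_i,\cdot)\le C\tau_i^{-\gamma/2}$ completes the proof. ∎

**Remark 1.** Lemmas 3 and 4 hold for every root of $K(\gamma)=\kappa$. Applying them with two different roots and letting $\tau_i\to0$ gives a contradiction, so the root is unique. This is true for every $\kappa>1$, so $K$ is injective on $(0,\bar\gamma)$ and hence strictly decreasing. As $\kappa$ increases from $1$ to $\infty$, $\alpha$ decreases continuously from $1$ to $0$, and $\beta$ from $2$ to $0$.

### 3.2. Windows of Arbitrary Width

From now on, let $k\ge k_0=16J$. For $0<\delta\le1/4$, define

$$
r=\max\{\delta,\sqrt\Delta\},\qquad \Lambda(\delta)=1+\int_r^1t^{\gamma-2}\,dt.
$$

Let $Y=X_m$ in the terminal case and $Y=\min_{1\le i\le m}X_i$ in the barrier case. Let $G$ be the time at which $Y$ is attained, that is, $m\Delta$ or $\Delta$ times the minimizing index.

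**Theorem 1.** *Let $k\ge k_0$, $1/2\le m\Delta\le1$, and $0<\delta\le1/4$.*

(a) *Let $W$ be an interval of length $\delta$, contained in $(-\infty,X_0]$ in the barrier case. Every admissible process satisfies $\Pr\{Y\in W\}\le C\delta\Lambda(\delta)$.*

(b) *For each $X_0\in[2,3]$, there is a driftless admissible process, depending measurably on $X_0$, with $\Pr\{|Y|\le\delta,\ G\ge1/4\}\ge c\delta\Lambda(\delta)$.*

*Proof in the terminal case.* Here $\Lambda(\delta)\asymp r^{\alpha-1}$. Translate so that $W=[0,\delta]$. Given the first $m-1$ steps, the probability of $X_m\in W$ is at most $C(\delta/r)\psi(X_{m-1}/r)$. Lemma 3 then gives

$$
\Pr\{X_m\in W\}\le C\delta r^{\alpha-1}(m\Delta)^{-\alpha/2},\tag{6}
$$

which holds for every $1\le m\le k$ and proves (a).

For (b), let $j=\max\{J,\lceil\delta^2/\Delta\rceil\}$, so that $j\le m$ and $j\Delta\asymp r^2$. Follow the extremal process for $m-j$ steps and use volatility $\sigma_-$ afterwards. By Lemma 4, $|X_{m-j}|\le R\sqrt{j\Delta}$ with probability at least $cr^\alpha$. From there, the process ends in $[-\delta,\delta]$ with probability at least $c\delta/r$.

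*Proof of (a) in the barrier case.* Suppose $X_0\ge0$, and let $m'\in\{m,m+1\}$. Lemma 2(c), applied at step $m'-j$, and Lemma 3 give

$$
\Pr\{m'-j<\nu\le m'\}\le C(j\Delta)^{\beta/2},\qquad j\ge1,
$$

the bound being trivial when $j\Delta>1/2$. Consequently,

$$
\begin{aligned}
T(m')&:=\mathrm E\left[\frac{1_{\{\nu\le m'\}}}{r+\sqrt{(m'-\nu)\Delta}}\right]
=\int_0^\infty\frac{\Pr\{0\le(m'-\nu)\Delta<t^2\}}{(r+t)^2}\,dt\\
&\le C\int_r^\infty\frac{\min\{1,t^\beta\}}{t^2}\,dt=C\Lambda(\delta).
\end{aligned}\tag{7}
$$

By Lemma 2(a), a process started in $[0,r]$ stays nonnegative for a time $\tau\le1$ with probability at most $Cr/(r+\sqrt\tau)$.

If $\delta\ge\sqrt\Delta$, translate so that $W=[-\delta,0]$. Up to a null set, $Y\in W$ requires that $\nu\le m$ and that $X+\delta$ remain nonnegative from step $\nu$ to step $m$. Hence $\Pr\{Y\in W\}\le C\delta T(m)$.

If $\delta<\sqrt\Delta$, translate so that $W=[0,\delta]$. Given a past with $\nu>i-1$, $X_i$ is normal with mean at least $-\bar\mu\Delta$ and variance of order $\Delta$. Its density anywhere in $[0,\delta]$ is thus at most $C$ times its density anywhere in $[\sqrt\Delta,2\sqrt\Delta]$. From the latter interval, the next step crosses zero with probability at least $c$. Therefore

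$$
\Pr\{\nu>i,\ X_i\le\delta\}\le C(\delta/r)\Pr\{\nu=i+1\}.
$$

Multiply by the bound on surviving the remaining $m-i$ steps, and sum over $1\le i\le m$. This gives $\Pr\{Y\in W\}\le C\delta T(m+1)$. In both situations, (7) proves (a).

*Proof of (b) in the barrier case.* Use the extremal process. Lemmas 4 and 2(b) give

$$
\Pr\{m-j<\nu\le m\}\ge c(j\Delta)^{\beta/2},\qquad J\le j\le m.
$$

Given $\nu=i\le m$, (4) shows that $X_\nu\ge-\delta/2$ with probability at least $c\delta/r$.

The remaining $j=m-i$ increments form an independent Gaussian random walk. By the reflection principle for Brownian motion, it stays above $-\delta/2$ with probability at least $c\delta/(\delta+\sqrt{j\Delta})$. By the Sparre Andersen theorem, a walk with symmetric continuous increments stays positive for $j$ steps with probability $\binom{2j}{j}4^{-j}\ge c/(1+\sqrt j)$ (Feller 1971, Chapter XII). The larger of these two bounds is at least $cr/(r+\sqrt{j\Delta})$.

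On these events $Y\in[-\delta,0]$. Also, $G\ge\nu\Delta\ge1/4$ whenever $0\le(m-\nu)\Delta<1/4$. Integrating as in (7), we obtain

$$
\Pr\{|Y|\le\delta,\ G\ge1/4\}\ge c\delta\int_{\sqrt{J\Delta}}^{1/2}\frac{t^\beta}{(r+t)^2}\,dt.
$$

Let $r'=\min\{\sqrt J\,r,1/4\}$. Then $r'\ge\sqrt{J\Delta}$ and $r\le r'\le\sqrt J\,r$. The integral is thus at least $\frac14\int_{r'}^{1/2}t^{\beta-2}dt\ge c\Lambda(\delta)$. ∎

## 4. Accelerating the Rate of Convergence

Let $0<\delta<\delta_0$ and $W=[y-\delta,y+\delta]$. Both estimators in this section simulate at $\theta=0$ and have mean $-\mathrm E[D1_{\{L\in W\}}]/(2\delta)$. By Assumption 3 and Taylor's theorem, their bias is at most $H\delta^2/6$.

### 4.1. Importance Sampling

The ideal IS distribution conditions on $L\in W$. It requires the conditional probability of this event at each step, which depends on future coefficients that have not been observed. We replace that probability by its largest possible value. This is a discrete analogue of the worst-case option price of Avellaneda et al. (1995). Basing a sampler on a function that satisfies only a one-sided dynamic programming inequality is a familiar idea in rare-event simulation (Dupuis and Wang 2007).

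Let the state $x_i$ be $S_i$ in the terminal case and $(S_i,\min_{1\le j\le i}S_j)$ in the barrier case. Write $x\oplus\zeta$ for the state after an increment $\zeta$. Let $V_k$ be the indicator of $L\in W$, and define

$$
V_i(x)=\sup_{|\mu|\le\bar\mu,\ \sigma_-\le\sigma\le\sigma_+}\mathrm E\,V_{i+1}\big(x\oplus(\mu\Delta+\sigma\sqrt\Delta Z)\big).
$$

These functions do not depend on the model, so computing them takes no calls. The expectation is continuous in $(\mu,\sigma)$, and the supremum may be restricted to a countable dense set. Hence $V_i$ is Borel, and nearly maximizing Borel choices of $(\mu,\sigma)$ exist. Such choices define admissible processes, so Theorem 1(a) gives

$$
0<V_0(x_0)\le C\delta\Lambda(\delta).
$$

At step $i$, read the actual coefficients $(\mu_i,\sigma_i)$. Draw $U_{i+1}$ from its original distribution, and draw $Z_{i+1}$ from the density

$$
\phi(z)\,V_{i+1}\big(x_i\oplus(\mu_i\Delta+\sigma_i\sqrt\Delta z)\big)/\bar V_i,
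$$

where $\phi$ is the standard normal density and $\bar V_i$ is the normalizing constant. By definition, $\bar V_i\le V_i(x_i)$. Because nondegenerate normal laws are equivalent, $\bar V_i>0$ whenever $V_i(x_i)>0$. The scheme is therefore well defined and ends with $L\in W$ w.p.1.

Under the original distribution, $V_i(x_i)$ dominates the conditional probability of $L\in W$. Thus the scheme omits only a null subset of that event. Its likelihood ratio satisfies the pathwise bound

$$
P=\prod_{i=0}^{k-1}\frac{\bar V_i}{V_{i+1}(x_{i+1})}=V_0(x_0)\prod_{i=0}^{k-1}\frac{\bar V_i}{V_i(x_i)}\le V_0(x_0).
$$

From $n$ independent runs, form

$$
\bar M_n^{IS}=-\frac1{2n\delta}\sum_{j=1}^nP_jD_j.
$$

Its variance is at most $V_0(x_0)\,\mathrm E[D^21_{\{L\in W\}}]/(4n\delta^2)\le C\Lambda(\delta)/n$. We have proved the following theorem.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $k\ge k_0$, and $0<\delta<\delta_0$. In both cases, $\bar M_n^{IS}$ uses $nk$ calls and has mean square error at most $C[\delta^4+\Lambda(\delta)/n]$.*

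### 4.2. An Estimator Without Likelihood Ratios

In the terminal case, path branching in the manner of Giles and Haji-Ali (2024) can replace the change of measure. The tree below does not depend on $\kappa$, and the estimator does not read the coefficients.

Let $\tau_i=(k-i)\Delta$. For $1\le i<k$, let $N_i$ be the smallest power of two that is at least $\tau_{i-1}^{-1/2}$. Let $N_k$ be the smallest power of two that is at least $k$. Starting from one run, duplicate the current branches equally so that $N_i$ branches perform step $i$, with independent inputs. A tree costs $\sum_iN_i\le6k$ calls. Let $\bar M_n^{B}$ be the average of $-D1_{\{L\in W\}}/(2\delta)$ over the leaves of $\lfloor n/6\rfloor$ independent trees.

Let $\Psi_i$ be the conditional expectation of $D1_{\{L\in W\}}$ given the first $i$ inputs. By orthogonality of martingale increments, the average of $D1_{\{L\in W\}}$ over one tree has variance

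$$
\sum_{i=1}^k\mathrm E(\Psi_i-\Psi_{i-1})^2/N_i.
$$

For $i<k$, the conditional Cauchy–Schwarz inequality, (6), and Assumption 3 give $\mathrm E\Psi_i^2\le C\delta^2r^{\alpha-1}\tau_i^{-\alpha/2}$. The steps $i<k$ with $N_i=2^l$ are consecutive and have $\tau_i\ge4^{-l}/2$. Together they contribute at most $C\delta^2r^{\alpha-1}2^{-l(1-\alpha)}$, which is summable in $l$. The last step contributes at most $2H\delta/k$. This proves the next theorem.

**Theorem 3.** *In the terminal case, under the conditions of Theorem 2 and for $n\ge6$, $\bar M_n^B$ uses at most $nk$ calls and has mean square error at most $C[\delta^4+\Lambda(\delta)/n+1/(nk\delta)]$.*

## 5. The Limit of Acceleration

The function $\Lambda$ is continuous and nonincreasing, and $\Lambda(\delta_0)$ is bounded in $k$. Hence there is a constant $n_0$ such that, for $n\ge n_0$, a unique $\delta_*\in(0,\delta_0)$ satisfies

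$$
n\delta_*^4=\Lambda(\delta_*).\tag{8}
$$

Theorem 2 gives $e(n,k)\le C\delta_*^2$. To prove the reverse inequality, we construct models in which a rare regime carries all of the sensitivity. The regime is determined at the first step, but it has no visible effect until halfway through the run. In this section, $\delta=\delta_*$ and $\Lambda=\Lambda(\delta_*)$.

### 5.1. A Family of Models

Let $k_1=\lfloor k/2\rfloor$ and $m=k-k_1$, and let $|\theta|<\bar\mu$. A model is indexed by a label function $\xi:(0,1)\to\{-1,0,1\}$. The label of a run is $\xi(U_1)$, which we also denote by $\xi$. Every run starts at $s_0$, and its first $k_1$ steps have zero drift and volatility $\sigma_-$.

Let $\mathcal E$ be the sure event in the terminal case, and the event $\min_{1\le i\le k_1}S_i>y+\delta_0$ in the barrier case. The subdensity $\pi$ of $S_{k_1}-y$ on $\mathcal E$ is at least a constant $c_1>0$ on $[1,4]$. In the barrier case, this follows by comparison with Brownian motion killed at $y+\delta_0$, because $s_0\ge y+2\delta_0$ and $1/3\le k_1\Delta\le1/2$.

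Fix a smooth density $\omega$ that is supported in $[-2,2]$ and positive on $[-1,1]$. If $X_0$ is uniform on $[2,3]$ and $Q$ is independent with density $\omega$, then $X_0+\delta Q$ has a density $\pi_0\le1$ supported in $[1,4]$.

Use $U_{k_1}$ for the following two randomizations. First, on $\mathcal E$, select the run with probability $c_1(\pi_0/\pi)(S_{k_1}-y)$. Second, for a selected run, draw $(X_0,Q)$ from its conditional distribution given $X_0+\delta Q=S_{k_1}-y$. Selection has probability $c_1$. Given selection, $X_0$, $Q$, and $\xi$ are independent and have their original distributions.

If the run is selected and $\xi\ne0$, its last $m$ steps have drift $\theta\xi$. Their volatilities are those of the process $X$ in Theorem 1(b), started at $X_0$ and driven by $Z_{k_1+1},\ldots,Z_k$. Thus

$$
S_{k_1+i}=y+\delta Q+X_i+\theta\xi\,i\Delta,\qquad0\le i\le m.
$$

All other runs keep zero drift and volatility $\sigma_-$, and have $D=0$. Assumption 1 clearly holds.

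We next verify Assumption 2. The output is 1-Lipschitz in $\theta$. It is differentiable at each $\theta$ w.p.1, because ties in the minimum have probability zero. For $t<y+\delta_0$,

$$
\Pr\{L(\theta)\le t\}=F_0(t)+c_1\,\mathrm E\left[\Omega\Big(\frac{t-y-Y(\theta)}\delta\Big)-\Omega\Big(\frac{t-y-Y^\circ}\delta\Big);\ \xi\ne0\right].
$$

Here $F_0$ is the smooth distribution function of the output under constant coefficients, and $\Omega$ is the distribution function of $Q$. The variables $Y(\theta)$ and $Y^\circ$ are the values of $Y$ with the added drift and with constant coefficients, respectively. Dominated convergence shows that the right side is continuously differentiable.

On a selected run with $L<y+\delta_0$, we have $L=y+\delta Q+Y$ and $D=\xi G$ whenever $\xi\neq0$. Since $Q$ is independent of $(Y,G)$,

$$
h'(t)=\frac{c_1\mathrm E\xi}\delta\ \mathrm E\left[G\,\omega\Big(\frac{t-y-Y}\delta\Big)\right],\qquad|t-y|<\delta_0.\tag{9}
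$$

The derivative of $\mathrm E[D^21_{\{L\le t\}}]$ has the same form, with $\xi^2$ and $G^2$ in place of $\xi$ and $G$. These expectations, and their derivatives in $t$, involve only values of $Y$ in an interval of length $4\delta$ below $2$. Theorem 1(a) therefore gives

$$
|h'''(t)|\le C|\mathrm E\xi|\,\Lambda\delta^{-2},\qquad \partial_t\mathrm E[D^21_{\{L\le t\}}]\le C\Lambda\,\mathrm E\xi^2.\tag{10}
$$

By (9) and Theorem 1(b), $h'(y)$ has the sign of $\mathrm E\xi$, and

$$
|h'(y)|\ge c\Lambda|\mathrm E\xi|.\tag{11}
$$

### 5.2. The Lower Bound

We use the standard two-point testing method (see Tsybakov 2009), with a random arrangement of the labels. For a small constant $c_2\le1/72$, choose rational numbers

$$
q\in\Big[\frac{c_2}{2\Lambda},\frac{c_2}\Lambda\Big],\qquad\varepsilon\in\Big[\frac{\delta^2}2,\delta^2\Big].
$$

Let $\mathsf P_\pm$ give the labels $1,-1,0$ the probabilities $q(1\pm\varepsilon)/2$, $q(1\mp\varepsilon)/2$, and $1-q$. Divide $(0,1)$ into $N$ equal cells, where $N$ is a large common denominator of these probabilities. Under hypothesis $\pm$, assign labels to the cells uniformly at random, in exactly the proportions $\mathsf P_\pm$.

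Every resulting model has $\mathrm E\xi=\pm q\varepsilon$ and $\mathrm E\xi^2=q$. By (10), it satisfies Assumption 3 if $c_2$ is small enough. By (9) and (11), its sensitivity is $\mp d$, where $d\ge c\delta^2$ does not depend on the arrangement.

Consider any algorithm with $nk$ calls. Before step $k_1$, a run reveals nothing about the labels. From then on, it reveals at most the label of the cell containing its $U_1$. Runs with different values of $U_1$ share no calls, so the algorithm learns at most $nk/k_1\le3n$ labels.

We may give the algorithm these labels directly, and pad their number to $3n$. However it chooses the cells, the successive new labels form a sample without replacement. Their law is within $(3n)^2/N$ of $\mathsf P_\pm^{\otimes3n}$ in total variation. By (8), the Kullback–Leibler divergence between these two product laws is

$$
3nq\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le9nq\varepsilon^2\le9c_2\le\frac18.
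$$

By Pinsker's inequality, the product laws are within $1/4$ in total variation. For large $N$, the laws of the algorithm's output under the two hypotheses are therefore within $1/2$.

Under one of the hypotheses, the output then fails to have the correct sign with probability at least $1/4$. Some model in that family consequently has mean square error at least $d^2/4$. We have proved our main result.

**Theorem 4.** *Let $n\ge n_0$ and $k\ge k_0$. In both the terminal and barrier cases, the minimax error over the models satisfying Assumptions 1–3 is*

$$
e(n,k)\asymp\delta_*^2,
$$

*where $\delta_*$ solves (8). The estimator $\bar M_n^{IS}$ with $\delta=\delta_*$ attains this order.*

The quantity $\Lambda(\delta)$ is of order $r^{\gamma-1}$, $\log(1/r)$, or $1$ according as $\gamma<1$, $\gamma=1$, or $\gamma>1$. Solving (8) in each case gives (1).

**Remark 2.** The lower bound is unchanged if each call also returns derivatives of its outputs with respect to $\theta$ and the normal inputs, wherever they exist. Such derivatives reveal no additional labels.

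## 6. Examples

### 6.1. A Terminal Probability

The IS estimator of Hong and Liu (2010, §6.1.1) changes only the last step. Take constant coefficients and let $\theta$ shift the initial value, so that $D=1$. The likelihood ratio is of order $\delta/r$ when $S_{k-1}$ is within order $r$ of $y$, and it decays rapidly elsewhere. One replication thus has second moment of order $1/r$. Balancing this against a bias of order $\delta^2$ gives the error $\min\{n^{-2/5},k^{1/4}n^{-1/2}\}$.

By Theorem 4, the optimal error over the whole class is

$$
e(n,k)\asymp\min\{n^{-2/(5-\alpha)},\ k^{(1-\alpha)/4}n^{-1/2}\}.
$$

Both terms improve on the last-step scheme for every $\kappa>1$. By Remark 1, every exponent strictly between $2/5$ and $1/2$ is the best exponent uniformly in $k$ for exactly one $\kappa$.

For instance, numerical evaluation gives $a(1/2)\approx1.122$ and $b(1/2)\approx0.551$. The optimal uniform rate is therefore $n^{-4/9}$ at $\kappa\approx2.04$.

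Because $\delta_*\ge n^{-1/4}$, the last term in Theorem 3 is at most $1/n$ when $k\ge n^{1/4}$. On such grids, branching also attains the optimal order.

### 6.2. A Barrier Probability

For the running minimum of Hong and Liu (2010, §6.1.5), the critical ratio is $\kappa_*=K(1)$. At $\gamma=1$, we have $B(x)=e^{-x^2/2}$, so $b=1$, and $f(x)=e^{-x^2/2}\int_0^xe^{t^2/2}dt$. Thus $\kappa_*=2.124\ldots$ is the unique positive root of

$$
(x^2-1)\int_0^xe^{t^2/2}\,dt=xe^{x^2/2}.
$$

Theorem 4 and Remark 1 give

$$
\sup_{k\ge k_0}e(n,k)\asymp
\begin{cases}
n^{-1/2}, & 1<\kappa<\kappa_*,\\
\sqrt{\log n/n}, & \kappa=\kappa_*,\\
n^{-2/(5-\beta)}, & \kappa>\kappa_*.
\end{cases}
$$

The threshold comes from two competing factors in the proof of Theorem 1. In the worst case, a path first reaches the barrier during the last $\tau$ units of time with probability of order $\tau^{\beta/2}$. If it arrives with time of order $\tau$ remaining, its minimum stays in the window with probability of order $\delta/\sqrt\tau$. When $\beta>1$, late arrivals are negligible. When $\beta<1$, they dominate, and a rare regime can carry a fixed share of the sensitivity.

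## 7. Conclusions

In this paper, we find the minimax rates for estimating terminal and barrier probability sensitivities from black-box Euler schemes under Assumptions 1–3. The worst-case probability of the window determines both the likelihood ratio of an optimal sampler and the amount of sensitivity that a rare regime can conceal.

The results concern the discretized model and count only simulator calls. The lower bound uses a hidden factor and discontinuous volatilities, and its models depend on $n$ and $k$. It does not rule out faster rates for smaller classes, such as diffusions with uniformly smooth coefficients. It shows that any further acceleration must use more information about the model than these assumptions provide.
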